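\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{note}[thm]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\nabla^2_s}

\begin{document}
\title{Sharp error bounds for Hessian approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work sharpens the error bound of Hare, Jarry-Bolduc and Planiden for the nested-set Hessian and determines how much further any deterministic method can go. The new bound has no penalty for unequal radii, and the product of the conditioning constants of the two sets multiplies only the smaller radius. For a function on $\R^n$ with $L$-Lipschitz Hessian, evaluated to within $\eps$, it gives an error of at most $3n^{3/4}L^{2/3}\eps^{1/3}$ from $2n(n+1)$ evaluations. We prove that every deterministic method using $N$ evaluations has worst-case error at least a constant times $n^{3/4}L^{2/3}\eps^{1/3}/\log(N+1)$. This order, including the logarithm, is attained when $n^3\le N\le n^3\exp(n^{2/5})$.
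\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) deals with objective functions that can be evaluated, often only approximately, but whose derivatives are out of reach \cite{AH,CSV}. Model-based DFO methods replace the gradient and the Hessian by estimates built from function values. The guarantees for such a method inherit the constants in the error bounds of these estimates, including their growth with the dimension $n$.

Hare, Jarry-Bolduc and Planiden \cite{HJP20} proposed the \emph{nested-set Hessian}, which is formed from two sets of directions $S\in\R^{n\times m}$ and $T\in\R^{n\times k}$ of full row rank. Let $\Delta_S,\Delta_T$ be their radii, and let $\Delta_u$ and $\Delta_l$ be the larger and the smaller of the two. Let $\kappa_S,\kappa_T\ge\sqrt n$ be their conditioning constants (Definition \ref{df:const} below). The main result of that paper \cite[Proposition 4.1]{HJP20} bounds the error, for a function with $L$-Lipschitz Hessian, by
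\begin{equation}\label{eq:old}
\frac{\sqrt m}{3}\,L\left(2\frac{\Delta_u}{\Delta_l}+3\right)\kappa_S\kappa_T\Delta_u .
\end{equation}
The same authors later extended the construction under the name \emph{generalized simplex Hessian} \cite{HJP24}. In the present setting, their later bound has order $L\kappa_S\kappa_T\Delta_u^2/\Delta_l$. Both bounds favour equal radii, and neither is ever of smaller order than $nL\Delta_u$. More recently, Chen, Hare and Roberts \cite{CHR} obtained fully linear and directional bounds for models built from simplex derivatives. Berahas, Cao and Scheinberg \cite[Sections 3.4 and 5.2]{BCS} review error bounds for finite differences and interpolation with inexact data, including simplex Hessians formed from inexact gradients. These results concern particular formulae.

We replace \eqref{eq:old} by
\[
\frac L2\,\kappa_S\Delta_S+\frac L2\,\kappa_S\kappa_T\Delta_T ,
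\]
where $S$ and $T$ may be interchanged and the error is measured in the Frobenius norm. For coordinate directions with $\Delta_l=\Delta_u/\sqrt n$, this equals $\sqrt nL\Delta_u$. The full statement, Theorem \ref{thm:bound}, gains more when $T$ is symmetric, and it allows an error $\eps$ in each function value. Such errors prevent the radii from being sent to zero, so it makes sense to ask for the best attainable accuracy. In units of $L^{2/3}\eps^{1/3}$, the bounds of \cite{HJP20} and \cite{HJP24}, with the same term for $\eps$ added, give orders $n^{4/3}$ and $n$ at best. The new bound gives $n^{3/4}$.

Most of our effort goes into showing that this exponent is final. No deterministic method using $N$ evaluations, adaptive and nonlinear methods included, does better than order $n^{3/4}/\log(N+1)$, and this order is attained for a wide range of $N$. To our knowledge, neither the exponent $3/4$ as a lower bound nor the dependence on $N$ was known.

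The paper proceeds as follows. Section \ref{sec:prelim} fixes notation. Section \ref{sec:bound} proves the new error bound and shows that it is tight for coordinate directions. Section \ref{sec:minimal} shows that the minimal poised sets constructed in \cite{HJP20} cannot do better than order $n$. Section \ref{sec:lower} proves the lower bound for all deterministic methods, and Section \ref{sec:upper} matches it. Section \ref{sec:conc} summarizes the results and lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on matrices and multilinear forms, and $\|\cdot\|_F$ for the Frobenius norm. The columns of the identity matrix $\Id_n$ are $e^1,\dots,e^n$, and $A^\dagger$ is the Moore--Penrose pseudoinverse of $A$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural.

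Let $\F_L$ be the set of $\mathcal C^2$ functions on $\R^n$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$. For $f\in\F_L$, Taylor's theorem gives
\begin{align}
\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|&\le\tfrac L2\|d\|^2,\label{eq:t1}\\
\left|f(x+d)-f(x)-\nabla f(x)^\top d-\tfrac12d^\top\nabla^2f(x)d\right|&\le\tfrac L6\|d\|^3.\label{eq:t2}
\end{align}
An \emph{$\eps$-evaluation} of $f$ is any function $\tilde f$ with $|\tilde f-f|\le\eps$.

\begin{df}[Nested-set Hessian]\emph{\cite{HJP20}}
Let $S=[s^1\cdots s^m]\in\R^{n\times m}$ and $T=[t^1\cdots t^k]\in\R^{n\times k}$. The generalized simplex gradient of $f$ at $x$ is
\[
\nabla_sf(x;T)=(T^\top)^\dagger\big[f(x+t^j)-f(x)\big]_{j=1}^k .
\]
The nested-set Hessian at $x^0$ is $\sh f(x^0;S,T)=(S^\top)^\dagger\delta$, where row $i$ of $\delta\in\R^{m\times n}$ is $(\nabla_sf(x^0+s^i;T)-\nabla_sf(x^0;T))^\top$. Its sample points are $x^0$, $x^0+s^i$, $x^0+t^j$ and $x^0+s^i+t^j$.
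\end{df}

\begin{df}[Conditioning and asymmetry]\label{df:const}
Let $T\in\R^{n\times k}$ have full row rank and radius $\Delta_T=\max_j\|t^j\|$. Let $\widehat T=T/\Delta_T$, with columns $\hat t^j$. Define
\[
\kappa_T=\sqrt k\,\|\widehat T^\dagger\|,\qquad
\sigma_T=\max_{A=A^\top,\ \|A\|\le1}\left\|(\widehat T^\top)^\dagger\big[(\hat t^j)^\top A\hat t^j\big]_{j=1}^k\right\| .
\]
\end{df}

We have $\sigma_T\le\kappa_T$. Also $\kappa_T\ge\sqrt n$, because the $n$ squared singular values of $\widehat T$ sum to at most $k$. Since $(T^\top)^\dagger=(TT^\top)^{-1}T$, a symmetric set $T=[U\ \ {-U}]$ has $\sigma_T=0$.

\begin{df}[Worst-case error]
A deterministic method with budget $N$ reads at most $N$ values of $\tilde f$, at points that may depend on the values already read, and returns a matrix $H$. Its worst-case error is the supremum of $\|H-\nabla^2f(x^0)\|$ over all $f\in\F_L$ and all $\eps$-evaluations $\tilde f$ of $f$. For $L=\eps=1$ and $x^0=0$, the infimum of the worst-case error over all such methods is denoted by $\err(n,N)$.
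\end{df}

The substitution $f\mapsto\eps f\big((L/\eps)^{1/3}(\cdot-x^0)\big)$ shows that for general $L,\eps>0$ the infimum is $\err(n,N)L^{2/3}\eps^{1/3}$. We close this section with a standard way of producing misleading data.

\begin{lem}\label{lem:bump}
Let $X\subset\R^n$ be a finite set containing $x^0$, and let $X'\subseteq X\setminus\{x^0\}$. For each $y\in X'$, fix a sign and a number $r_y>0$ not exceeding the distance from $y$ to $X\setminus\{y\}$. Then some $f\in\F_L$ with $\nabla^2f(x^0)=0$ has an $\eps$-evaluation that vanishes on $X\setminus X'$ and equals $\pm(\eps+cLr_y^3)$, with the given sign, at each $y\in X'$.
\end{lem}

\begin{proof}
Fix a smooth $\chi:\R\to\R$ with $\chi(0)=1$ that vanishes on $[1/5,\infty)$. The third derivative of $\chi(\|x\|^2)$ is bounded by an absolute constant. The functions $\pm cLr_y^3\chi(\|x-y\|^2/r_y^2)$ have disjoint supports, each meeting $X$ only in $y$. Let $f$ be their sum, with $c$ small, and add $\pm\eps$ at the points of $X'$.
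\end{proof}

\section{Error bound for the nested-set Hessian}\label{sec:bound}

The proof of \eqref{eq:old} expands each function value about $x^0$. We instead compare the errors of the simplex gradients at $x^0$ and $x^0+s^i$, which largely cancel. A similar cancellation, one derivative lower, appears in the proof of \cite[Theorem 24]{CHR}.

\begin{thm}[Error bound for the nested-set Hessian]\label{thm:bound}
Let $S$ and $T$ have full row rank. Let $f$ be $\mathcal C^2$, with $L$-Lipschitz Hessian, on an open convex set containing the sample points. Let $\tilde f$ be an $\eps$-evaluation of $f$, where $\eps\ge0$. Then
\begin{multline}\label{eq:new}
\|\sh\tilde f(x^0;S,T)-\nabla^2f(x^0)\|_F\\
\le\frac L2\kappa_S\Delta_S
+\frac L2\kappa_S\Delta_T\min\left\{\kappa_T,\ \sigma_T+\frac{2\kappa_T\Delta_T}{3\Delta_S}\right\}
+\frac{4\kappa_S\kappa_T\,\eps}{\Delta_S\Delta_T}.
\end{multline}
The inequality remains true if $S$ and $T$ are interchanged on the right-hand side.
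\end{thm}

\begin{proof}
Since $(S^\top)^\dagger S^\top=\Id_n$, the error matrix is $(S^\top)^\dagger M$, where row $i$ of $M$ is the transpose of
\[
M_i=\nabla_s\tilde f(x^0+s^i;T)-\nabla_s\tilde f(x^0;T)-\nabla^2f(x^0)s^i .
\]
Its Frobenius norm is therefore at most $(\kappa_S/\Delta_S)\max_i\|M_i\|$. Fix $i$ and define
\[
R_j(x)=f(x+t^j)-f(x)-\nabla f(x)^\top t^j=\int_0^1(1-\theta)(t^j)^\top\nabla^2f(x+\theta t^j)t^j\,d\theta .
\]
Let $w_j=R_j(x^0+s^i)-R_j(x^0)$. Since $(T^\top)^\dagger T^\top=\Id_n$,
\begin{equation}\label{eq:row}
M_i=\big[\nabla f(x^0+s^i)-\nabla f(x^0)-\nabla^2f(x^0)s^i\big]+(T^\top)^\dagger w+(T^\top)^\dagger\nu,
\end{equation}
where each $\nu_j$ is a signed sum of four evaluation errors. By \eqref{eq:t1}, the first term has norm at most $L\Delta_S^2/2$. Every $z\in\R^k$ satisfies $\|(T^\top)^\dagger z\|\le(\kappa_T/\Delta_T)\max_j|z_j|$, so the last term has norm at most $4\kappa_T\eps/\Delta_T$.

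We bound the middle term in two ways. The integral formula gives $|w_j|\le L\Delta_S\Delta_T^2/2$, so
\[
\|(T^\top)^\dagger w\|\le\tfrac L2\kappa_T\Delta_S\Delta_T .
\]
Next, let $A=\nabla^2f(x^0+s^i)-\nabla^2f(x^0)$, so that $\|A\|\le L\Delta_S$. Two applications of \eqref{eq:t2} give $|w_j-\frac12(t^j)^\top At^j|\le L\Delta_T^3/3$, so
\[
\|(T^\top)^\dagger w\|\le\tfrac L2\sigma_T\Delta_S\Delta_T+\tfrac L3\kappa_T\Delta_T^2 .
\]
Inserting these estimates in \eqref{eq:row} and multiplying by $\kappa_S/\Delta_S$ yields \eqref{eq:new}.

Finally, $\sh\tilde f(x^0;S,T)=(S^\top)^\dagger BT^\dagger$, where
$B_{i,j}=\tilde f(x^0+s^i+t^j)-\tilde f(x^0+s^i)-\tilde f(x^0+t^j)+\tilde f(x^0)$.
Interchanging $S$ and $T$ thus transposes the error matrix, which proves the last claim.
\end{proof}

\begin{note}
For $\eps=0$, the bound \eqref{eq:new} never exceeds $L\kappa_S\kappa_T\Delta_u$, whatever the ratio of the radii. It is an equality for $n=m=k=1$, $S,T>0$ and $f(x)=Lx^3/6$. The proof treats the rows of $M$ separately, so it also covers the generalized simplex Hessian of \cite{HJP24}, in which each $s^i$ has its own set $T_i$. If all $T_i$ have full row rank, one takes the maximum of the right-hand side of \eqref{eq:new} over $T=T_i$.
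\end{note}

For coordinate directions, Theorem \ref{thm:bound} gives the true worst-case error up to an absolute constant.

\begin{prop}[Tightness]\label{prop:tight}
Let $S=h\Id_n$ and $0<\tau\le h$. The worst-case error of the nested-set Hessian is
\begin{align*}
&\asymp L\sqrt n\,h+Ln\tau+\frac{n\eps}{h\tau}&&\text{if }T=\tau\Id_n,\\
&\asymp L\sqrt n\,h+\frac{Ln\tau^2}{h}+\frac{n\eps}{h\tau}&&\text{if }T=\tau[\Id_n\ \ {-\Id_n}].
\end{align*}
\end{prop}

\begin{proof}
In both cases $\kappa_S=\kappa_T=\sqrt n$, and in the second $\sigma_T=0$. This gives the upper bounds. For the lower bounds, let $x^0=0$. In the two cases, entry $(i,j)$ of the nested-set Hessian is, respectively,
\begin{gather}
\frac{\tilde f(he^i+\tau e^j)-\tilde f(he^i)-\tilde f(\tau e^j)+\tilde f(0)}{h\tau},\notag\\
\frac{\tilde f(he^i+\tau e^j)-\tilde f(he^i-\tau e^j)-\tilde f(\tau e^j)+\tilde f(-\tau e^j)}{2h\tau}.\label{eq:central}
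\end{gather}
It suffices to produce each term separately. The functions $x_1\|x\|^2$ and $\|x\|^3$ lie in $\F_C$ and have zero Hessian at $0$. For $x_1\|x\|^2$, all entries of the first column are at least $h$ in both cases. After multiplying the function by $L/C$, this gives the term $L\sqrt n\,h$.

Let $T=\tau\Id_n$. For $\|x\|^3$, the diagonal entries equal $3(h+\tau)$, and the others equal
\[
\frac{(h^2+\tau^2)^{3/2}-h^3-\tau^3}{h\tau}\ge\frac{3\tau}2-\frac{\tau^2}h\ge\frac\tau2 .
\]
The matrix therefore has norm at least $n\tau/2$. For $f=0$, a single evaluation error $\eps$ at the origin gives norm $n\eps/(h\tau)$.

Let $T=\tau[\Id_n\ \ {-\Id_n}]$. Each point $-\tau e^j$ is at distance at least $\tau$ from the other sample points. Lemma \ref{lem:bump}, applied to these $n$ points, makes every entry equal to $(\eps+cL\tau^3)/(2h\tau)$. This gives the last two terms.
\end{proof}

With $h=\tau$, both expressions are at least $cnL^{2/3}\eps^{1/3}$. Unequal radii do better.

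\begin{cor}\label{cor:34}
Let $L,\eps>0$, $\tau=(6\eps/L)^{1/3}$ and $h=\sqrt2\,n^{1/4}\tau$. Let $S=h\Id_n$ and $T=\tau[\Id_n\ \ {-\Id_n}]$. The nested-set Hessian requires at most $2n(n+1)$ evaluations and, under the assumptions of Theorem \ref{thm:bound},
\[
\|\sh\tilde f(x^0;S,T)-\nabla^2f(x^0)\|_F\le3\,n^{3/4}L^{2/3}\eps^{1/3}.
\]
\end{cor}

\begin{proof}
The count follows from \eqref{eq:central}. The right-hand side of \eqref{eq:new} is at most
\[
\frac{L\sqrt n\,h}2+\frac nh\left(\frac{L\tau^2}3+\frac{4\eps}\tau\right)
=\frac{L\sqrt n\,h}2+\frac{nL\tau^2}h=\sqrt2\,n^{3/4}L\tau,
\]
and $\sqrt2\cdot6^{1/3}<3$.
\end{proof}

Formula \eqref{eq:central} is a forward difference of central-difference gradients. For this particular choice, the order $n^{3/4}$ can also be reached by chaining the classical estimates for the two steps; see \cite[Sections 3.4.2 and 5.2.2]{BCS} for estimates of that kind. The remaining sections ask whether other choices can match or beat it.

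\section{Minimal poised sets}\label{sec:minimal}

Let $S\in\R^{n\times n}$ be invertible and put $s^0=0$. For $l\in\{0,\dots,n\}$, let $U_l$ have the columns $s^j-s^l$, $j\in\{0,\dots,n\}\setminus\{l\}$. By \cite[Proposition 3.2]{HJP20}, the pair $(S,U_l)$ has only $(n+1)(n+2)/2$ sample points. Compared with Corollary \ref{cor:34}, this saves a factor of about four in evaluations. We show that it costs a factor of order at least $n^{1/4}$ in accuracy, however $S$ is chosen.

\begin{prop}\label{prop:minimal}
Let $L,\eps>0$. For every invertible $S$ and every $l$, the nested-set Hessian over $S$ and $U_l$ has worst-case error at least $cnL^{2/3}\eps^{1/3}$.
\end{prop}

\begin{proof}
By scaling, assume $L=\eps=1$. In the coordinates $z=S^{-1}(x-x^0+s^l)$, the sample points are the nonnegative integer vectors whose entries sum to at most $2$. Let $a^i$ be the gradient of $z_i$ with respect to $x$, and let $h_i=1/\|a^i\|$. For $1\le i\le j\le n$, the point $z=e^i+e^j$ is not $x^0$. It differs from every other sample point by at least $1$ in $z_i$ or in $z_j$, so its distance to each of them is at least $\min\{h_i,h_j\}$.

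Fix a unit vector $u$. By Lemma \ref{lem:bump}, a function with zero Hessian at $x^0$ can produce the values
\[
b_{ij}=b_{ji}=\pm\big(1+c\min\{h_i,h_j\}^3\big)
\]
at these points, with the sign of $(u^\top a^i)(u^\top a^j)$, and zero at the remaining sample points. The quadratic $\sum_{i<j}b_{ij}z_iz_j+\frac12\sum_ib_{ii}z_i(z_i-1)$ takes the same values. The nested-set Hessian is exact on quadratics by Theorem \ref{thm:bound}, so it returns $H=\sum_{i,j}b_{ij}a^i(a^j)^\top$.

For $p\in\mathbb Z$, let $I_p=\{i:2^p\le h_i<2^{p+1}\}$ and $\omega_p=(1+8^p)/4^{p+1}$. All terms of $u^\top Hu$ are nonnegative. Keeping those with $i$ and $j$ in the same $I_p$, we get
\[
u^\top Hu\ge c\sum_p\omega_p\Big(\sum_{i\in I_p}h_i|u^\top a^i|\Big)^2 .
\]
If $u$ is uniform on the unit sphere, then $\E\,h_i|u^\top a^i|\ge\sqrt{2/(\pi n)}$. By Jensen's inequality and the Cauchy--Schwarz inequality, some $u$ therefore gives
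\[
u^\top Hu\ge\frac cn\sum_p\omega_p|I_p|^2\ge\frac{cn}{\sum_{p\in\mathbb Z}\omega_p^{-1}} .
\]
The series in the denominator converges, which completes the proof.
\end{proof}

\section{Lower bound for all deterministic methods}\label{sec:lower}

We now allow arbitrary sample points. As is usual in information-based complexity \cite{Pl}, the task is to find a function that is small at all of them and has a large Hessian at the origin. Lemma \ref{lem:bump} is of little use here, because the points may cluster at many scales.

We start from a steep linear function $\ell$ whose direction is nearly orthogonal to all differences of sample points. Hidden directions of this kind are a familiar device in lower bounds with inexact values \cite{RL}. We subtract from $\ell$ a smooth function of small slope that imitates it on the sample points at a coarse scale, and we square the result. The values that remain are then cancelled at a finer scale.

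Throughout this section, $X\subset\R^n$ is a set of $N+1\ge2$ points containing $0$, and $\rho(x)$ is the distance from $x$ to $X$. Let $Z$ be a standard Gaussian vector in $\R^n$, and put
\[
\beta=\sqrt{8\log(N+1)}>1,\qquad
W(z)=\max_{y\ne y'\in X}\frac{|z^\top(y-y')|}{\|y-y'\|}.
\]
A standard Gaussian variable $\zeta$ has $\E e^{\zeta^2/4}=\sqrt2$. By Jensen's inequality, $\exp(\E W(Z)^2/4)\le\sqrt2\binom{N+1}2\le(N+1)^2$, that is,
\begin{equation}\label{eq:W}
\E W(Z)^2\le\beta^2 .
\end{equation}

The first lemma combines the regularization of Lasry and Lions \cite{LL} with Gaussian smoothing (see, for example, \cite{NSp}). The smoothing acts as a random linear perturbation of the data, so its cost depends on $N$ and not on $n$.

\begin{lem}[Smoothing Lipschitz data]\label{lem:smooth}
Let $g:X\to\R$ be $1$-Lipschitz and let $r>0$. There exists $\phi\in\mathcal C^\infty(\R^n)$ such that, for every $x\in\R^n$ and every point $y\in X$ nearest to $x$,
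\begin{gather}
\frac{\rho(x)^2}{4r}-16r\le\phi(x)-g(y)\le\frac{\rho(x)^2}r,\label{eq:s1}\\
\|\nabla\phi(x)\|\le12+\frac{2\rho(x)}r,\qquad
\|\nabla^2\phi(x)\|\le\frac2r,\qquad
\|\nabla^3\phi(x)\|\le\frac{8\beta}{r^2}.\label{eq:s2}
\end{gather}
\end{lem}

\begin{proof}
Replacing $X$ by $X/r$ and $g$ by $g(r\,\cdot)/r$, we may assume $r=1$. For any $b:X\to\R$, define
\[
\Psi_b(z)=\min_{y\in X}\left\{b(y)+\tfrac12\|z-y\|^2\right\},\qquad
\Phi_b(x)=\sup_{z\in\R^n}\left\{\Psi_b(z)-\|z-x\|^2\right\}.
\]
Since $\frac12\|z-y\|^2\le\|z-x\|^2+\|x-y\|^2$, we have
\begin{equation}\label{eq:up}
\Phi_b(x)\le b(y)+\|x-y\|^2\quad\text{for all }y\in X .
\end{equation}
Suppose that $b$ is $K$-Lipschitz and that $y$ is nearest to $x$. For $y'\in X$ and $d=\|x-y'\|$, we have $\|y-y'\|\le2d$. Hence $b(y')+d^2/2\ge b(y)-2Kd+d^2/2\ge b(y)+d^2/4-4K^2$, and so
\begin{equation}\label{eq:low}
\Phi_b(x)\ge\Psi_b(x)\ge b(y)+\tfrac14\rho(x)^2-4K^2 .
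\end{equation}

Put $g_Z(y)=g(y)-Z^\top y/\beta$ and $\phi=\E\,\Phi_{g_Z}$. The function $g_Z$ has mean $g$ and is $K$-Lipschitz for $K=1+W(Z)/\beta$. By \eqref{eq:W}, $\E K^2\le4$. Taking expectations in \eqref{eq:up} and \eqref{eq:low} proves \eqref{eq:s1}.

To bound the derivatives, consider the convex function
\[
M_b(z)=\tfrac12\|z\|^2-\Psi_b(z)=\max_{y\in X}\left\{z^\top y-\tfrac12\|y\|^2-b(y)\right\}.
\]
Its Moreau envelope $V_b(x)=\min_z\{M_b(z)+\frac12\|z-x\|^2\}$ is convex with $1$-Lipschitz gradient \cite[Chapter 12]{BC}. Thus $0\preceq\nabla^2V_b\preceq\Id_n$ almost everywhere. Completing the square gives $\Phi_b(x)=\|x\|^2-V_b(2x)$. Moreover, $M_{g_Z}(z)=M_g(z+Z/\beta)$, so
\[
\phi(x)=\|x\|^2-\E V_g(2x+Z/\beta).
\]
It follows that $\phi$ is smooth and that $\nabla^2\phi(x)=2\Id_n-4\,\E\nabla^2V_g(2x+Z/\beta)$ has norm at most $2$. Differentiating the Gaussian density, we find that the derivative of $\nabla^2\phi$ along a unit vector $v$ is
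\[
-8\beta\,\E\big[(Z^\top v)\nabla^2V_g(2x+Z/\beta)\big],
\]
whose norm is at most $8\beta$.

Finally, let $y\in X$ and $w\in\R^n$. The expectation of \eqref{eq:up}, the bound \eqref{eq:s1} at $y$ and the Hessian bound give
\[
g(y)+\|w\|^2\ge\phi(y+w)\ge g(y)-16+\nabla\phi(y)^\top w-\|w\|^2 .
\]
Taking $\|w\|=2$ yields $\|\nabla\phi(y)\|\le12$. The Hessian bound extends this to the first inequality of \eqref{eq:s2}.
\end{proof}

The estimates \eqref{eq:s2} do not control the third derivative of $(\ell-\phi)^2$ far from $X$. We repair this by passing to coarser smoothings as the distance to $X$ grows, in the spirit of Whitney's extension method \cite{Wh}.

\begin{lem}[Extending the squared residual]\label{lem:square}
Let $\ell(x)=\lambda u^\top x$, with $\|u\|=1$, be $1$-Lipschitz on $X$, and suppose that $\Lambda=\lambda\beta^{-1/3}\ge1$. Let $R>0$, and let $\phi_0$ be given by Lemma \ref{lem:smooth} for $g=\ell|_X$ and $r=R$. There exists $F\in\mathcal C^\infty(\R^n)$ that equals $(\ell-\phi_0)^2$ on a neighbourhood of $X$ and satisfies $\|\nabla^3F\|\le C\beta\Lambda/R$ on $\R^n$.
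\end{lem}

\begin{proof}
Let $r_j=8^jR$. For $j\ge1$, let $\phi_j$ be given by Lemma \ref{lem:smooth} for $g=\ell|_X$ and $r=r_j$. For $j\ge0$, put
\[
\psi_j=\ell-\phi_j,\qquad
P_j=\frac{\psi_{j+1}-\psi_j}{r_j}=\frac{\phi_j-\phi_{j+1}}{r_j},\qquad
Q_j=\frac{\psi_{j+1}+\psi_j}{\Lambda r_j}.
\]
By \eqref{eq:s1}, $0\le\psi_j\le16r_j$ on $X$, so $|P_j|,|Q_j|\le144$ on $X$. Fix a smooth $\theta:\R\to\R$ with $\theta(t)=t$ for $|t|\le150$ and $\theta(t)=0$ for $|t|\ge184$. Then
\[
w_j=\Lambda r_j^2\,\theta(P_j)\,\theta(Q_j)
\]
equals $\psi_{j+1}^2-\psi_j^2$ on a neighbourhood of $X$.

Applying \eqref{eq:s1} to $\phi_j$ and $\phi_{j+1}$ with the same nearest point gives $P_j\ge\rho^2/(8r_j^2)-16$. Hence $w_j$ vanishes where $\rho\ge40r_j$. Where $\rho\le40r_j$, the estimates \eqref{eq:s2} and $\Lambda\ge1$ give
\begin{gather*}
\|\nabla P_j\|\le\frac C{r_j},\qquad
\|\nabla Q_j\|\le\frac{2\lambda+C}{\Lambda r_j}\le\frac{C\beta^{1/3}}{r_j},\\
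\|\nabla^2P_j\|,\ \|\nabla^2Q_j\|\le\frac C{r_j^2},\qquad
\|\nabla^3P_j\|,\ \|\nabla^3Q_j\|\le\frac{C\beta}{r_j^3}.
\end{gather*}
So for $i=1,2,3$, the derivatives of order $i$ of $P_j$ and $Q_j$ are bounded there by $C(\beta^{1/3}/r_j)^i$. The function $\theta$ and its derivatives are bounded. The chain and product rules therefore give $\|\nabla^3w_j\|\le C\beta\Lambda/r_j$ on $\R^n$.

Now fix a smooth $\eta:\R^n\to\R$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. For an integer $J\ge1$, let $w(x)=\eta(x/r_J)\psi_J(x)^2$. Since $0\in X$, the estimates \eqref{eq:s1} and \eqref{eq:s2} give $\|\nabla^i\psi_J(x)\|\le C'r_J^{1-i}$ for $\|x\|\le2r_J$ and $0\le i\le3$. Here $C'$ depends on $\lambda$ and $\beta$ but not on $J$. Hence $\sup\|\nabla^3w\|=O(1/r_J)$ as $J\to\infty$. Choose $J$ so large that this supremum is at most $1/R$ and that $\|y\|<r_J$ for all $y\in X$.

Let $F=w-\sum_{j=0}^{J-1}w_j$. Near $X$ the sum telescopes and $F=\psi_0^2$. The bound on $\nabla^3F$ follows from $\sum_j1/r_j\le2/R$.
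\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
For all $n,N\ge1$,
\[
\err(n,N)\ge c\,\frac{n^{3/4}}{\log(N+1)} .
\]
\end{thm}

\begin{proof}
Run a given method, answering $0$ to every query. Let $X_0$ be a set of $N+1$ points that contains $0$ and all the queries. If $f\in\F_1$ and $|f|\le1$ on $X_0$, then both $f$ and $-f$ have $1$-evaluations that vanish on $X_0$. The method returns the same matrix for both, so its worst-case error is at least $\|\nabla^2f(0)\|$.

Put $\lambda=\sqrt n/\beta$ and $\Lambda=\lambda\beta^{-1/3}$, so that
\[
\Lambda^{3/2}=\frac{n^{3/4}}{\beta^2}=\frac{n^{3/4}}{8\log(N+1)} .
\]
It suffices to find $f$ as above with $\|\nabla^2f(0)\|\ge c\Lambda^{3/2}$. If $\Lambda<200$, take $f(x)=\cos x_1$. From now on, assume $\Lambda\ge200$, and work with the set $X=\beta^{-1/3}X_0$.

By \eqref{eq:W}, $\E[W(Z)^2-\beta^2\|Z\|^2/n]\le0$. Hence some unit vector $u$ has $W(u)\le\beta/\sqrt n$, which means that $\ell(x)=\lambda u^\top x$ is $1$-Lipschitz on $X$. Apply Lemma \ref{lem:square} with $R=\sqrt\Lambda$, and write $\psi=\ell-\phi_0$.

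We have $0\le\psi\le16R$ on $X$, and we claim that $\psi$ is $16$-Lipschitz on $X$. This is clear for pairs of points at distance at least $R$. On the segment joining a closer pair, $\rho\le R$, so $\|\nabla\phi_0\|\le14$ by \eqref{eq:s2}. The claim follows because $\ell$ is $1$-Lipschitz on $X$. Consequently $F=\psi^2$ is $512R$-Lipschitz on $X$.

Let $\phi$ be given by Lemma \ref{lem:smooth} for $g=F|_X/(512R)$ and $r=1$, and set $f_0=F-512R\phi$. Since $\Lambda/R=R$, there is an absolute constant $C_1$ such that
\[
|f_0|\le C_1R\ \text{ on }X,\qquad\|\nabla^3f_0\|\le C_1\beta R\ \text{ on }\R^n .
\]
Near the origin, $\nabla^2F=2\nabla\psi\nabla\psi^\top+2\psi\nabla^2\psi$. We have $u^\top\nabla\psi(0)\ge\lambda-12$, $|\psi(0)|\le16R$ and $\|\nabla^2\psi(0)\|\le2/R$. Using $R\le\sqrt\lambda$ and $\lambda\ge200$, we obtain
\[
u^\top\nabla^2f_0(0)u\ge2(\lambda-12)^2-64-1024R\ge\lambda^2 .
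\]
The function $f(x)=f_0(\beta^{-1/3}x)/(C_1R)$ lies in $\F_1$, satisfies $|f|\le1$ on $X_0$, and has
\[
\|\nabla^2f(0)\|\ge\frac{\lambda^2\beta^{-2/3}}{C_1R}=\frac{\Lambda^{3/2}}{C_1}.\qedhere
\]
\end{proof}

In particular, Corollary \ref{cor:34} is within a factor $O(\log n)$ of the best deterministic method whose budget is polynomial in $n$.

\section{A matching upper bound}\label{sec:upper}

In this section we show that the logarithm in Theorem \ref{thm:lower} has the right power. We need a difference formula whose step consists of many short steps, but whose truncation error is only of the order of the sum of theirs. The short steps are reversed one at a time, as in Lindeberg's replacement argument \cite{Li} and in the example of Nemirovskii and Semenov \cite{NSe}. A recursive choice of directions keeps the number of points singly exponential in the number of steps. Random vectors serve only to describe the weights of the formula; the sample set is deterministic.

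\begin{lem}[A recursive central difference]\label{lem:rec}
Let $\gamma=2/\sqrt5$. For each integer $p\ge0$, there is a set $Y_p=-Y_p\subset\R^{5^p}$, containing $0$, with $5|Y_p|\le15^{2^p}$ and the following property. For every unit vector $v\in\R^{5^p}$, there is a random vector $\xi\in Y_p$ with $\E\xi=\gamma^pv$ such that
\begin{equation}\label{eq:rec}
\left|\E\big[g(x+\xi)-g(x-\xi)-2\nabla g(x)^\top\xi\big]\right|\le30\cdot2^pL
\end{equation}
for all $x\in\R^{5^p}$, all $L\ge0$ and all $g\in\F_L$ on $\R^{5^p}$.
\end{lem}

\begin{proof}
Let $Y_0=\{-1,0,1\}$. Split $\R^{5^{p+1}}$ into five coordinate blocks of dimension $5^p$, and let $Y_{p+1}$ be the union of five copies of $Y_p+Y_p$, one in each block. Then $5|Y_{p+1}|\le(5|Y_p|)^2$, which gives the count. Define
\[
a_0=\tfrac13,\quad b_0=1,\qquad a_{p+1}=2a_p+2\gamma^pb_p,\quad b_{p+1}=2b_p+2\gamma^{2p}.
\]
Then $b_p/2^p\le1+\sum_{j\ge0}(2/5)^j=8/3$, and $a_p/2^p\le\frac13+\frac83(1-\gamma)^{-1}<30$. We construct $\xi$ by induction so that $\E\xi=\gamma^pv$, $\E\|\xi\|^2\le b_p$, and the left-hand side of \eqref{eq:rec} is at most $a_pL$. For $p=0$, take $\xi=v$ and use \eqref{eq:t2}.

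Let $v\in\R^{5^{p+1}}$ be a unit vector with block components $v^1,\dots,v^5$. Select block $i$ with probability $\|v^i\|/\sqrt5$. These probabilities sum to at most $1$; with the remaining probability, set $\xi=0$. If block $i$ is selected, set $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are independent copies, in that block, of the vector of level $p$ associated with $v^i/\|v^i\|$. Then $\E\xi=\gamma^{p+1}v$ and $\E\|\xi\|^2\le b_{p+1}$.

Condition on the selected block, and let $\mu=\E\xi'$, so that $\|\mu\|=\gamma^p$. We have
\begin{align*}
g(x+\xi)-g(x-\xi)={}&\big[g(x+\xi''+\xi')-g(x+\xi''-\xi')\big]\\
&+\big[g(x-\xi'+\xi'')-g(x-\xi'-\xi'')\big].
\end{align*}
Apply the induction hypothesis, on translates of the block, to the first bracket with $\xi''$ fixed and to the second with $\xi'$ fixed. The expectation of the left-hand side is then within $2a_pL$ of
\[
2\mu^\top\E\big[\nabla g(x+\xi'')+\nabla g(x-\xi')\big]
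=2\mu^\top\E\big[\nabla g(x+\xi')+\nabla g(x-\xi')\big].
\]
By \eqref{eq:t1}, $\|\nabla g(x+\xi')+\nabla g(x-\xi')-2\nabla g(x)\|\le L\|\xi'\|^2$. So the last expression is within $2\gamma^pb_pL$ of $4\mu^\top\nabla g(x)=2\nabla g(x)^\top\E(\xi'+\xi'')$. This gives the bound $a_{p+1}L$ for each block, and averaging completes the induction.
\end{proof}

\begin{thm}[Upper bound]\label{thm:upper}
For all $n\ge1$ and $N\ge4n^2$,
\[
\err(n,N)\le\frac{C\,n^{3/4}}{\min\{\log(N/n^2),\,n^{2/5}\}} .
\]
\end{thm}

\begin{proof}
Let $A=\min\{\frac16\log(N/n^2),n^{2/5}\}$. If $A<1$, the claim follows from Corollary \ref{cor:34}. Otherwise, choose $q=2^p\in(A/2,A]$ with $p\ge0$, and put $D=5^p\le q^{5/2}\le n$. Cover the $n$ coordinates by $\lceil n/D\rceil$ blocks of size $D$, which may overlap. Let $Y\subset\R^n$ be the union of copies of $Y_p$ in these blocks, so that $|Y|\le15^qn$. Put $G=16\sqrt{2n}\,q^{-2/3}\ge1$.

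We first bound gradients. Let $L,\eps>0$ and $\tau=(\eps/(qL))^{1/3}$. Suppose that $g\in\F_L$ and $|g|\le\eps$ on $x+\tau Y$. For a unit vector $v$ in one of the blocks, Lemma \ref{lem:rec} applied to $g(x+\tau\,\cdot)$ gives
\[
2\tau\gamma^p|v^\top\nabla g(x)|\le2\eps+30qL\tau^3=32\eps .
\]
Since $\gamma^p=q/\sqrt D$ and $D\lceil n/D\rceil\le2n$, summing squares over the blocks yields
\begin{equation}\label{eq:grad}
\|\nabla g(x)\|\le GL^{1/3}\eps^{2/3}.
\end{equation}

Now let $t=\sqrt G$, $\tau_1=(2Gt/q)^{1/3}$ and $\tau_2=q^{-1/3}$. The nested set $X=\tau_1Y+\tau_2Y$ has at most $225^qn^2\le e^{6q}n^2\le N$ points. Suppose that $f\in\F_1$ and $|f|\le1$ on $X$. By \eqref{eq:grad}, $\|\nabla f\|\le G$ on $\tau_1Y$. For a unit vector $v\in\R^n$, the function
\[
g(x)=\frac{f(x+tv)-f(x-tv)}{2t}
\]
lies in $\F_{1/t}$. By \eqref{eq:t2}, $|g|\le G+t^2/6\le2G$ on $\tau_1Y$. A second application of \eqref{eq:grad} gives $\|\nabla g(0)\|\le Gt^{-1/3}(2G)^{2/3}\le2G^{3/2}$. By \eqref{eq:t1}, $\|\nabla g(0)-\nabla^2f(0)v\|\le t/2$. As $v$ was arbitrary,
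\begin{equation}\label{eq:hess}
\|\nabla^2f(0)\|\le3G^{3/2}\le Cn^{3/4}/q .
\end{equation}

The method reads $\tilde f$ on $X$, selects any $f_1\in\F_1$ with $|f_1-\tilde f|\le1$ on $X$, and returns $\nabla^2f_1(0)$. If $f_2$ is the true function, then \eqref{eq:hess} applies to $(f_1-f_2)/2$. The error is therefore at most $Cn^{3/4}/A$.
\end{proof}

\begin{cor}[Optimal accuracy]\label{cor:opt}
Let $n\ge4$, $n^3\le N\le n^3\exp(n^{2/5})$ and $L,\eps>0$. The least worst-case error of a deterministic method with budget $N$ is
\[
\err(n,N)L^{2/3}\eps^{1/3}\asymp\frac{n^{3/4}}{\log N}\,L^{2/3}\eps^{1/3}.
\]
\end{cor}

\begin{proof}
In this range, $N\ge4n^2$, $\log(N/n^2)\ge\frac13\log N$ and $\log N\le Cn^{2/5}$. Combine Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:conc}

The factor $\Delta_u/\Delta_l$ in the earlier error bounds for the nested-set Hessian can be removed, and unequal radii are in fact an advantage. With inexact function values, a symmetric inner set and a ratio of radii of order $n^{1/4}$ give an error of order $n^{3/4}L^{2/3}\eps^{1/3}$. Coordinate sets with equal radii, and the minimal poised sets of \cite{HJP20}, lose a factor of order at least $n^{1/4}$. No deterministic method with $N$ evaluations gains more than a factor of order $\log N$. In the range of Corollary \ref{cor:opt}, that gain is achieved on a nested sample set fixed in advance.

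Several questions remain. For budgets of order $n^2$, our bounds differ by a factor of $\log n$, and we do not know whether Corollary \ref{cor:34} is then optimal up to a constant. We have not determined $\err(n,N)$ when $\log N$ is much larger than $n^{2/5}$. The method of Theorem \ref{thm:upper} is efficient only in its use of evaluations, and a practical version would be of interest. Finally, Theorem \ref{thm:lower} does not apply to the expected error of methods with random directions, which calls for a separate analysis.

\end{document}
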